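# Stability Constrained Voltage Control with Unequal Inverter Dynamics: Monotone Policies and Convex Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone neural policies stabilize the voltages of a linearized distribution grid when every inverter follows its set point instantly. We extend this guarantee to stable linear inverter dynamics that differ from bus to bus. The setting remains that of linearized power flow, fixed loads and unlimited reactive power. We prove that monotone policies of any slope are globally stabilizing if each inverter has nonnegative feedthrough and a convex impulse response. This covers arbitrary unequal first-order lags. Both conditions are exact for a device that must work in every radial network of lagged monotone controllers. A non-monotone deadband policy fails in some such network, and any other inverter fails with some monotone policy. In discrete time, the slope bound known for ideal inverters remains sufficient under arbitrary first-order lags.

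## I. Introduction

Reinforcement learning (RL) can improve the transient performance of voltage control, but a learned policy needs a stability certificate before it is deployed. Shi, Qu, Low, Anandkumar and Wierman [1] gave one that requires no network parameters. On the linearized power flow model, it suffices that each bus change its reactive power at a rate that is a suitable decreasing function of its own voltage.

That certificate treats the inverters as ideal. An actual inverter reaches its set point after a lag, and different devices have different lags. A lag gives the loop inertia, and the Lyapunov argument of [1] no longer applies. One could treat the lag as a small perturbation, but this limits the slopes of the policy in terms of the network parameters that RL was meant to do without. We therefore ask: *For which inverter dynamics does monotonicity alone still guarantee voltage stability?*

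**Contributions.** We work with linearized power flow, fixed loads, no reactive power limits, and stable finite-dimensional linear inverters. Call an inverter convex if its feedthrough is nonnegative and its impulse response is convex.

- Theorem 1 proves global stability for every combination of monotone policies and convex inverters, with no bound on slopes or time constants. The main theorem of [1] is a special case.
- Theorem 2 is a converse, for devices that must work in every radial network of lagged monotone controllers. Behind a convex inverter, a deadband policy works exactly when it is monotone. An inverter works with all monotone policies exactly when it is convex.
- Theorem 3 extends the discrete-time condition of [2], [3] to unequal first-order lags, with no loss in the constant.

**Related Work.** Our results draw on three lines of work.

*Stable Learning for Voltage Control.* Cui, Li and Zhang [2] and Feng et al. [3] treat sampled monotone policies under a slope bound of the form $\operatorname{diag}(k_i)\prec2X^{-1}$. Yuan et al. [4] allow communication, for a relaxation toward a monotone Volt/VAR map with one common step size. Dong and Cui [5] learn linear gains online. These works have no inverter dynamics behind the set-point update. Qu, Li and Dahleh [6] allow delays, for the linear deadband policy with a sufficiently small gain. We use their quadratic function to bound trajectories.

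*Lyapunov Methods for Systems with Memory.* Convex kernels appear in the scalar stability theory of Levin and Nohel [7]. The positivity behind our functional is of Zames–Falb type [8]. Pairing the derivatives of input and output is known as $\delta$-passivity [9]. Our storage terms are relatives of the Lyapunov function for perturbed best-response dynamics [10]. We combine these ideas for a network in which both the kernel and the nonlinearity vary by bus.

*Converse Theorems.* Known converses to the passivity theorem destabilize a device using a freely chosen passive environment [11], [12]. Here the environment must be built from radial lines, first-order lags and monotone policies. Our two-pulse test of convexity adapts an idea from the rearrangement inequalities of Willems and Brockett [13].

## II. Preliminaries

### A. Branch Flow Model for Distribution Networks

Take a tree with substation $0$, buses $1,\dots,n$, and line reactances $x_e>0$. The Simplified DistFlow model gives
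$$v=Xq+v^{env},\qquad X_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e. \tag{1}$$
Here $q$ is the reactive power, $v^{env}$ is constant, and $\mathcal P_i$ is the path from the substation to bus $i$. The matrix $X$ is symmetric positive definite [1, Proposition 1]. Theorems 1 and 3 use no other property of $X$.

### B. Voltage Control Problem Formulation

Bus $i$ has an acceptable band $[\underline v_i,\bar v_i]$, and $S_v$ is the product of these bands. A *policy* is a locally Lipschitz function $g_i:\mathbb R\to\mathbb R$ that vanishes on the band. It is *monotone* if it is nonincreasing and vanishes nowhere else. The policy drives a set point, which the inverter follows:
$$\dot q_i^{ref}=g_i(v_i),\qquad \dot z_i=M_iz_i+b_iq_i^{ref},\qquad q_i=c_i^\top z_i+d_iq_i^{ref}. \tag{2}$$
The impulse response and transfer function of the inverter are
$$a_i(t)=c_i^\top e^{M_it}b_i,\qquad A_i(s)=d_i+\int_0^\infty a_i(t)e^{-st}dt.$$
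We always assume that $M_i$ is Hurwitz and $A_i(0)=1$.

**Definition 1 (Voltage stability, after [1]).** The closed loop is voltage stable if, for every $v^{env}$ and every initial state, the solution exists for all $t\ge0$ and $\operatorname{dist}(v(t),S_v)\to0$.

**Definition 2.** An inverter is *convex* if $d_i\ge0$ and $a_i''\ge0$ on $[0,\infty)$.

Since $a_i$ decays, convexity implies $a_i'\le0\le a_i$. The ideal inverter $A_i=1$ is convex. So are the first-order lags $1/(1+T_is)$ with $T_i>0$, and all finite convex combinations of these.

### C. Existing Work: Monotone Policies with Ideal Inverters

Theorem 1 of [1] proves voltage stability when all inverters are ideal and each policy satisfies the following hypothesis.

**(H)** The policy is continuously differentiable, strictly decreasing on both sides of the band, and unbounded.

For ideal inverters, monotonicity is more than is needed. Let $v^*$ be the center of $S_v$. The function $\frac12(v-v^*)^\top X^{-1}(v-v^*)$ of [6] has derivative $\sum_i(v_i-v_i^*)g_i(v_i)$. By LaSalle's principle, any policies that point strictly toward their bands are stabilizing. Theorem 2 shows that this is no longer true once lags are present.

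## III. Main Results

### A. Key Idea: Monotonicity Guarantees Stability under Lag

**Theorem 1.** *Suppose every policy is monotone and every inverter is convex. Then (1)–(2) is voltage stable, and $\int_0^\infty|g(v(t))|^2dt<\infty$.*

*Suppose also that, for some $\mu>0$ and all $i$, we have $a_i''\ge\mu|a_i'|$, and $|g_i(x)|\ge\mu\operatorname{dist}(x,[\underline v_i,\bar v_i])$ near the band. Then $v(t)$ converges exponentially to a point of $S_v$, at a rate that may depend on the trajectory.*

The extra condition on $a_i$ holds for ideal inverters and first-order lags.

To explain the proof, put $f_i=-g_i$ and let $F_i$ be the primitive of $f_i$ that vanishes on the band. Monotonicity makes the Bregman divergence
$$B_i(x,y)=F_i(x)-F_i(y)-f_i(y)(x-y)$$
nonnegative. We use the functional
$$V=\tfrac12\dot q^\top X\dot q+\sum_iH_i,\qquad H_i(t)=\int_{-\infty}^t|a_i'(t-\tau)|\,B_i\big(v_i(t),v_i(\tau)\big)\,d\tau. \tag{3}$$
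For ideal inverters, $V$ is the Krasovskii function of [1]. The added term $H_i$ cancels the effect of inverter $i$ on that function. What remains is a dissipation weighted by $a_i''$. The cancellation happens bus by bus, so the inverters need not resemble one another. Appendix-A gives the proof.

### B. Converse: Both Conditions Are Necessary

A *device* is a policy together with an inverter.

**Definition 3.** A device is *compatible* if voltage stability holds in every radial network of the following kind. The device occupies one bus, all buses have the same band, and every other bus has a first-order lag and a policy satisfying (H).

**Theorem 2.**

*(a) A device with a convex inverter is compatible if and only if its policy is monotone.*

*(b) An inverter forms a compatible device with every monotone policy if and only if it is convex. If it is not convex, compatibility fails for a policy satisfying (H).*

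Part (a) applies even when the device's own inverter is ideal.

The proof is in Appendix-B. Apart from elementary cases, a device that violates one of the conditions feeds energy into (3) along some periodic voltage waveform. We attach a monotone controller that spreads this energy over all the harmonics of the waveform. We then attach one lagged controller tuned to each harmonic. A fixed-point argument produces an exact periodic solution that leaves the band.

### C. Sampled Control

Sampling a first-order lag with a held set point gives
$$q^{ref}_{i,t+1}=q^{ref}_{i,t}+g_i(v_{i,t}),\qquad q_{i,t+1}=\lambda_iq_{i,t}+(1-\lambda_i)q^{ref}_{i,t+1}, \tag{4}$$
where $0\le\lambda_i<1$. The model of [2], [3] has $\lambda_i=0$.

**Theorem 3.** *Let each $g_i$ be monotone and $k_i$-Lipschitz, with $K=\operatorname{diag}(k_i)\prec2X^{-1}$. Then, for all $\lambda_i\in[0,1)$, every solution of (1) and (4) satisfies $\sum_t|g(v_t)|^2<\infty$ and $\operatorname{dist}(v_t,S_v)\to0$.*

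### D. Algorithm Design

These theorems apply directly to the stacked ReLU architecture used in [1], [2], although it is not differentiable. Write
$$g_i(x)=-\sum_l w_l^+\operatorname{ReLU}(x-\bar v_i-b_l^+)+\sum_l w_l^-\operatorname{ReLU}(\underline v_i-x-b_l^-),$$
with finitely many thresholds $0=b_1^\pm<b_2^\pm<\cdots$.

**Corollary 1.** *Suppose that at each bus $w_1^\pm>0$ and all partial sums of $w^+$ and of $w^-$ are nonnegative. For every radial network and all first-order lags, the voltage in (1)–(2) converges exponentially to a point of $S_v$.*

Indeed, the partial sums are the slopes of $-g_i$, so both parts of Theorem 1 apply. An RL method can search this set without knowing the reactances or the lags. The guarantee applies to each fixed policy in the set.

## IV. Case Study

We compare Theorem 2 with linear analysis on the lead–lag inverter
$$A(s)=\frac{1+T's}{1+Ts},\qquad T>0,\quad T'\ge0.$$

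**Linear policies.** For $\operatorname{Re}s\ge0$ we have $\operatorname{Re}A(s)>0$. Consider any mixture of these inverters, with linear policies of slopes $-k_i<0$ and bands of width zero. The characteristic matrix $sX^{-1}+\operatorname{diag}(k_iA_i(s))$ has positive definite Hermitian part in the closed right half-plane. All these loops are therefore stable.

**Monotone policies.** Here $d=T'/T$ and $a(t)=(1-T'/T)e^{-t/T}/T$. The inverter is convex exactly when $T'\le T$. In that range it works with every monotone policy. For each $T'>T$, the proof of Theorem 2 gives a radial network of monotone policies with a persistent oscillation. The linear test does not detect this threshold.

## V. Conclusion

On the linearized grid, monotone policies remain globally stabilizing under unequal convex inverter dynamics. Neither monotonicity nor convexity can be weakened in the sense of Definition 3. The converse concerns guarantees over all networks. Its examples use long lags and large voltage swings, and it does not predict failure on a given feeder. Measurement filters, reactive power limits and nonlinear power flow are not covered.

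## Appendix-A: Proof of the Stability Results

Throughout both appendices, voltages are shifted so that each band is centered at $0$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Let $\Phi(v)=\sum_iF_i(v_i)\ge0$. We use the standard bound
$$B_i(x,y)\ge\frac{(f_i(x)-f_i(y))^2}{2L}, \tag{5}$$
valid when $f_i$ is nondecreasing and $L$-Lipschitz between $x$ and $y$.

### Proof of Theorem 1

Set $v(t)=0$ for $t<0$. Differentiating (2) gives, for $t>0$,
$$\dot q_i=-d_if_i(v_i)-w_i+r_i,\qquad w_i(t)=\int_{-\infty}^ta_i(t-\tau)f_i(v_i(\tau))\,d\tau, \tag{6}$$
where $r_i(t)=c_i^\top e^{M_it}\dot z_i(0)$. Both $r$ and $\dot r$ decay exponentially.

*Step 1: Dissipation.* Since $a_i(0)=\int_0^\infty|a_i'|$,
$$\dot w_i=\int_{-\infty}^t|a_i'(t-\tau)|\,\big[f_i(v_i(t))-f_i(v_i(\tau))\big]\,d\tau.$$
Using $B_i(x,x)=0$ and $\partial_xB_i(x,y)=f_i(x)-f_i(y)$, we obtain
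$$\dot H_i=\dot v_i\dot w_i-D_i,\qquad D_i=\int_{-\infty}^ta_i''(t-\tau)B_i\big(v_i(t),v_i(\tau)\big)\,d\tau\ge0.$$
The first term of (3) has derivative $\dot v^\top\ddot q$. Also, $d_i\dot v_i\frac d{dt}f_i(v_i)\ge0$ almost everywhere. Hence (6) gives, almost everywhere,
$$\dot V\le-\sum_iD_i+\dot v^\top\dot r. \tag{7}$$
We have $|\dot v|\le C\sqrt V$ and $\dot r\in L^1$. By Gronwall's inequality, $V$ and $\dot v$ are bounded. It follows that the solution is global and that $\int_0^\infty D_i<\infty$.

*Step 2: The voltage is bounded.* The translates of $a_i'$ span a finite-dimensional space of exponentially decaying analytic functions. On this space the $L^1(0,\infty)$ and $L^1(0,1)$ norms are equivalent. Since $|a_i'|$ is nonincreasing,
$$a_i(t)=\int_t^\infty|a_i'|\le C\int_t^{t+1}|a_i'|\le C|a_i'(t)|. \tag{8}$$
Monotonicity gives $yf_i(y)\ge F_i(y)$, and therefore $xf_i(y)\ge F_i(x)-B_i(x,y)$. Together with $d_i+\int a_i=1$ and (8), this yields
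$$v_i\,(d_if_i(v_i)+w_i)\ge F_i(v_i)-CH_i.$$
The $H_i$ are bounded, so
$$\frac d{dt}\,\tfrac12v^\top X^{-1}v=v^\top\dot q\le-\Phi(v)+C+|v||r|.$$
Now $\Phi(v)\ge\kappa|v|-C$ and $r\to0$. The right side is thus negative when both $t$ and $|v|$ are large, so $v$ is bounded.

*Step 3: Convergence.* Put $h_i(t)=f_i(v_i(t))$. Equation (6) becomes
$$\dot q=-h+e+r,\qquad e_i(t)=\int_0^\infty a_i(\tau)\,[h_i(t)-h_i(t-\tau)]\,d\tau.$$
We claim that $e_i\in L^2$. We may assume $a_i\not\equiv0$, in which case $a_i''>0$ almost everywhere by analyticity. Let
$$\nu(\tau)=\|h_i-h_i(\cdot-\tau)\|_{L^2(\mathbb R)}.$$
By (5) and Steps 1–2, $\int_0^\infty a_i''\nu^2<\infty$, so $\nu$ is finite almost everywhere. Choose $C$ so that $\{\nu>C\}\cap[0,2]$ has measure less than $1/2$.

For each $\tau\in[0,1]$, some $\tau'\in[0,1]$ then satisfies $\nu(\tau')\le C$ and $\nu(\tau+\tau')\le C$. The triangle inequality gives $\nu(\tau)\le2C$. By subadditivity, $\nu(\tau)\le2C(1+\tau)$ for all $\tau\ge0$. Minkowski's inequality proves the claim.

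Finally,
$$\dot\Phi=h^\top X(-h+e+r)\le-\kappa|h|^2+C(|e|^2+|r|^2). \tag{9}$$
Hence $h\in L^2$. It is Lipschitz on $[0,\infty)$, so $h\to0$. Each $f_i$ is monotone and vanishes only on its band, which gives $\operatorname{dist}(v,S_v)\to0$.

*Step 4: The exponential rate.* Under the extra assumptions, $D_i\ge\mu H_i$, and $\Phi\le C|h|^2$ along the bounded trajectory. Cauchy–Schwarz, (5) and (8) give $e_i^2\le CH_i$. Therefore
$$V+\Phi\le C\Big(|h|^2+\sum_iH_i+|r|^2\Big).$$
For small $\delta>0$, inequalities (7) and (9) now give
$$\frac d{dt}(V+\delta\Phi)\le-\kappa(V+\delta\Phi)+C(|r|^2+|\dot r|^2).$$
Thus $\dot v$ decays exponentially, and $v$ converges exponentially. Its limit lies in $S_v$ by Step 3. ∎

### Proof of Theorem 3

Let $\Delta$ denote the forward difference and let $u_t=\Delta q_t$. We first work at one bus and omit its index. Put $f_t=f(v_t)$ and $w_0=0$. For $t\ge1$ define
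$$w_t=\lambda w_{t-1}+(1-\lambda)f_t,\qquad e_t=f_t-w_{t-1}.$$
Then (4) gives $u_t=-w_t+r_t$ with $r_t=\lambda^tu_0$. Moreover, for $t\ge1$,
$$\Delta w_t=(1-\lambda)e_{t+1},\qquad \Delta f_t=e_{t+1}-\lambda e_t.$$

Let $G(x,w)=F(x)+F^*(w)-xw$, where $F^*$ is the convex conjugate of $F$. It is finite at $w=w_t$, because $w_t$ lies in the range of $f$. It is $1/k$-strongly convex in $w$, with minimum $0$ at $w=f(x)$. Hence
$$G(v_{t+1},w_{t+1})\le\lambda G(v_{t+1},w_t)-\frac{\lambda(1-\lambda)}{2k}e_{t+1}^2\le G(v_{t+1},w_t)-\frac{1-\lambda^2}{2k}e_{t+1}^2.$$
By (5),
$$G(v_{t+1},w_t)\le G(v_t,w_t)+e_{t+1}\Delta v_t-\frac{(e_{t+1}-\lambda e_t)^2}{2k}.$$
Add these inequalities and use $(e_{t+1}-\lambda e_t)^2\ge(1-\lambda)(e_{t+1}^2-\lambda e_t^2)$. Summing over $1\le t<N$ and multiplying by $1-\lambda$ gives
$$\sum_t\Delta v_t\,\Delta w_t\ge\frac1k\sum_t(\Delta w_t)^2-C,$$
with $C$ independent of $N$.

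Now sum over the buses, and substitute $\Delta v=Xu$ and $\Delta w=\Delta r-\Delta u$ on the left. We get
$$\tfrac12u_N^\top Xu_N+\sum_t\Big(\Delta w_t^\top K^{-1}\Delta w_t-\tfrac12\Delta u_t^\top X\Delta u_t\Big)\le C+\sum_tu_t^\top X\Delta r_t.$$
Since $K^{-1}\succ X/2$ and $r$ decays geometrically,
$$|u_N|^2+\sum_{1\le t<N}|\Delta w_t|^2\le C\Big(1+\max_{t\le N}|u_t|\Big).$$
So $u$ is bounded and $\Delta w\in\ell^2$. At each bus it follows that $u_t+f_t=\lambda e_t+r_t\in\ell^2$. Finally, $XKX\prec2X$ gives
$$\Phi(v_{t+1})-\Phi(v_t)\le f_t^\top Xu_t+\tfrac12u_t^\top XKXu_t\le-\kappa|f_t|^2+C|u_t+f_t|^2.$$
Thus $(f_t)\in\ell^2$, and monotonicity gives $\operatorname{dist}(v_t,S_v)\to0$. ∎

## Appendix-B: Proof of the Converse

Let the common band be $[-\ell,\ell]$. Fix a smooth function $\sigma$ that vanishes on the band, is strictly increasing on both sides of it, and equals $x$ for large $|x|$. Then $\chi(x)=\sigma(x)-x$ has compact support.

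For periodic functions, $\langle x,y\rangle$ is the mean of $xy$, and $\hat x_j$ is the $j$th Fourier coefficient. Transfer functions act as Fourier multipliers. The multiplier $s^{-1}$ discards the mean.

**Lemma 1.** *Consider a device with policy $-f_1$ and inverter $A_1$. Suppose a smooth periodic function $y$ and a number $\rho>0$ satisfy*
$$\langle\ddot y,A_1f_1(y+\xi)\rangle>0\quad\text{for all }|\xi|\le\rho, \tag{10}$$
$$\langle1,f_1(y-\rho)\rangle<0<\langle1,f_1(y+\rho)\rangle. \tag{11}$$
*Then some network as in Definition 3 has a periodic solution on which the voltage of the device leaves the band.*

*Proof.* Rescale time so that the period is $2\pi$.

*Step 1: A generic waveform.* Conditions (10)–(11) are open in $C^2$. We may therefore replace $y$ by a trigonometric polynomial $Y$ of degree $m\ge2$. Let $Y_j$ be its $j$th real harmonic, and let $\mathsf T_l$ be the Chebyshev polynomials. After a further small perturbation,
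$$\hat Y_1,\dots,\hat Y_m\ne0,\qquad \det\big[\langle\mathsf T_l(Y),\dot Y_j\rangle\big]_{l,j=2}^m\ne0. \tag{12}$$
This is possible because the determinant is a nonzero polynomial in the coefficients of $Y$. Indeed, at $Y=\cos t+\delta\sum_{j=2}^m\sin jt$ the matrix equals $\delta\operatorname{diag}(j/2)+O(\delta^2)$.

*Step 2: Spreading the energy.* For $1\le j\le m$, define
$$P_j(U)=j^2\operatorname{Re}\big(\hat U_j\overline{\hat Y_j}\big).$$
Put $U_\xi=-A_1f_1(Y+\xi)$. Condition (10) says that $\sum_jP_j(U_\xi)>0$. For any continuous $\phi$,
$$P_j\big(-s^{-1}\phi(Y)\big)=-\tfrac12\langle\phi(Y),\dot Y_j\rangle.$$
These numbers sum to zero, because $\phi(Y)\dot Y$ is the derivative of a periodic function.

By (12), there is $\phi_\xi\in\operatorname{span}(\mathsf T_2,\dots,\mathsf T_m)$, continuous in $\xi$, for which the $m$ numbers $P_j(U_\xi-s^{-1}\phi_\xi(Y))$ are equal. They are then all positive.

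Multiply $\phi_\xi$ by a fixed smooth cutoff equal to $1$ on the range of $Y$, and add a large fixed multiple of $x$. Neither operation changes these numbers, since $\langle Y,\dot Y_j\rangle=0$. We may thus assume $1\le\phi_\xi'\le C$. For a small fixed $\beta_0>0$,
$$P_j\big(U_\xi-(s+\beta_0)^{-1}\phi_\xi(Y)\big)\ge\kappa_0>0\qquad(1\le j\le m,\ |\xi|\le\rho). \tag{13}$$

*Step 3: The network.* Let $\varepsilon>0$ be small and $\eta=\varepsilon^3$. For complex parameters $p_1,\dots,p_m$ with $|p_k+1|\le1/2$, define
$$\alpha_k=k^2+\eta\operatorname{Re}p_k,\qquad\beta_k=\frac{\eta\operatorname{Im}p_k}{k},\qquad Q_k(s)=s^2+\beta_ks+\alpha_k.$$
Then $Q_k(\mathrm ik)=\eta p_k$. For integers $j\ne\pm k$ we have $|Q_k(\mathrm ij)|\ge\kappa(1+j^2)$, uniformly in $p$ and small $\varepsilon$.

Place the device at bus 1, and join it to the substation by a line with $2x_e=\varepsilon$. Join bus 2 to bus 1 with $2x_e=1-\varepsilon$. For $k=1,\dots,m$, join bus $k+2$ to bus 2 with $2x_e=\alpha_k/\eta$. With $u=\dot q$, the equation $\dot v=Xu$ reads
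$$\begin{aligned}\dot v_1&=\varepsilon\dot v_2+\varepsilon(1-\varepsilon)u_1,\\ \dot v_2&=\varepsilon u_1+u_2+\textstyle\sum_ku_{k+2},\\ \dot v_{k+2}&=\dot v_2+(\alpha_k/\eta)u_{k+2}.\end{aligned} \tag{14}$$
For a real parameter $\theta$, use the devices
$$u_1=-A_1f_1(v_1),\qquad u_2=-\frac{\varepsilon}{s+\beta_0}\psi(v_2),\qquad (s+\beta_k)u_{k+2}=-\eta\,\sigma(v_{k+2}), \tag{15}$$
where $\psi(x)=\phi_\xi(\theta+\varepsilon\sigma(x))-\phi_\xi(\theta)$. If all $\beta_k>0$, then buses $2,\dots,m+2$ have first-order lags and policies satisfying (H). We verify this sign in Step 5.

We look for a solution of the form
$$W=Y+h,\qquad v_1=W+\xi+h_1,\qquad v_2=(W-\theta)/\varepsilon,$$
$$v_{k+2}=v_2-\frac{\alpha_k}{Q_k}(v_2+\chi_k),\qquad u_{k+2}=-\frac{\eta s}{Q_k}(v_2+\chi_k). \tag{16}$$
Here $h$ contains only harmonics $|j|>m$, and $h_1$ has mean zero. If $\chi_k=\chi(v_{k+2})$, then (16) solves the last equations of (14) and (15), and $\sigma(v_{k+2})$ has mean zero.

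Put $U=u_1+u_2/\varepsilon$. At harmonics $j\ne0$, the middle equation of (14) becomes
$$\hat W_j=\frac{\varepsilon^2}{\mathrm ij}\hat U_j-\eta\sum_k\frac{\hat W_j+\varepsilon\hat\chi_{k,j}}{Q_k(\mathrm ij)}. \tag{17}$$
For $1\le j\le m$, this is equivalent to
$$\frac1{p_j}=\frac1{\hat Y_j+\varepsilon\hat\chi_{j,j}}\left(-\hat Y_j+\frac{\varepsilon^2}{\mathrm ij}\hat U_j-\eta\sum_{k\ne j}\frac{\hat Y_j+\varepsilon\hat\chi_{k,j}}{Q_k(\mathrm ij)}\right). \tag{18}$$

*Step 4: A fixed point.* Let the unknowns range over the following closed convex set, with the uniform norm on real continuous periodic functions:
$$|\xi|\le\rho,\qquad|\theta|\le\|Y\|_\infty+2,\qquad|p_k+1|\le\tfrac12,$$
$$\langle\dot h,\dot h\rangle\le\tfrac14,\qquad\langle\dot h_1,\dot h_1\rangle\le\tfrac14,\qquad\|\chi_k\|_\infty\le\|\chi\|_\infty.$$
On this set $\|h\|_\infty,\|h_1\|_\infty\le1$. Also,
$$\psi(v_2)=\phi_\xi\big(W+\varepsilon\chi(v_2)\big)-\phi_\xi(\theta), \tag{19}$$
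so $U$ is bounded in $L^2$, uniformly in $\varepsilon$. Define a continuous map by the following updates.

- The new $h$ has the Fourier coefficients on the right of (17), for $|j|>m$.
- The new $h_1$ is $\varepsilon(1-\varepsilon)s^{-1}u_1$.
- The new $p_j$ is the reciprocal of the right side of (18).
- The new $\chi_k$ is $\chi(v_{k+2})$.
- The new $\xi$ and $\theta$ are $\xi-\langle1,f_1(v_1)\rangle$ and $\theta+\langle1,\psi(v_2)\rangle$, projected onto their intervals.

The new $h$ and $h_1$ are $O(\varepsilon)$ in the Sobolev space $H^1$, and the new $p_j$ is $-1+O(\varepsilon)$. The set is therefore mapped into itself for small $\varepsilon$. For fixed $\varepsilon$, all the new functions are bounded in $H^1$, so the image is relatively compact. Schauder's theorem gives a fixed point.

At this point, $v_1=Y+\xi+O(\varepsilon)$ uniformly. By (11), $\xi$ is not an endpoint of its interval. By (19) and the strict monotonicity of $\phi_\xi$, neither is $\theta$. Hence $f_1(v_1)$ and $\psi(v_2)$ have mean zero, and all of (14)–(15) hold.

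*Step 5: The lags are positive.* By (16), $\varepsilon v_{k+2}$ is a sinusoid of frequency $k$ and amplitude at least $\kappa/\eta$, plus a uniformly bounded function. Since $\chi$ has compact support, $\chi_k$ vanishes outside a set of measure $O(\eta)$. Thus $\hat\chi_{k,k}=O(\eta)$, and (18) gives
$$\operatorname{Im}\frac1{p_j}=-\frac{\varepsilon^2P_j(U)}{j^3|\hat Y_j|^2}+O(\varepsilon^3).$$
By (13) and (19), $P_j(U)\ge\kappa_0/2$ for small $\varepsilon$. So $\operatorname{Im}p_j>0$, and hence $\beta_j>0$.

Every $g_i(v_i)$ has mean zero, so it has a periodic primitive $q_i^{ref}$. Let $z_i$ be the periodic response of the inverter to this set point. Then $\dot q=u$, and (14) shows that $v-Xq$ is constant. With this constant as $v^{env}$, we have a periodic solution of (1)–(2). Finally, (10) gives $\langle\ddot Y,A_1f_1(v_1)\rangle>0$ for small $\varepsilon$. Thus $f_1(v_1)\not\equiv0$, and $v_1$ leaves the band. ∎

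### Proof of Theorem 2

Sufficiency in both parts follows from Theorem 1.

*Necessity in (a).* Let $-f$ be the policy of a compatible device with convex inverter $A$. A zero of $f$ outside the band would give an equilibrium outside $S_v$ in a one-bus network. So $f$ has constant sign on each side of the band.

Suppose $f<0$ on $(\ell,\infty)$. Start a one-bus network at $v(0)>\ell$ with $r=0$. Then (6) gives $\dot v\ge0$ throughout, contradicting stability. The other side is symmetric. Hence $xf(x)>0$ outside the band.

Suppose now that $f$ is not nondecreasing. Being locally Lipschitz, it has a derivative $f'(x_*)<0$ at some $x_*$ outside the band. By reflection, assume $x_*>\ell$. Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)$, and put
$$I(\xi)=\int_0^1\delta\ddot\zeta\,f(x_*+\xi+\delta\zeta)\,dt.$$
Then $I(0)=-\delta^2f'(x_*)\int\dot\zeta^2+o(\delta^2)$. Choose $\delta>0$ and then $\rho>0$ so that $I(\xi)>0$ and $x_*+\xi+\delta\zeta>\ell$ for all $|\xi|\le\rho$.

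Build one period of a smooth waveform $y$ from four pieces:

1. $N$ consecutive copies of $x_*+\delta\zeta$;
2. a fixed descent to $-\ell$;
3. a rest at $-\ell$ of duration $\Lambda N$;
4. a fixed ascent to $x_*$.

Over this period, uniformly in $|\xi|\le\rho$,
$$\int\ddot y\,f(y+\xi)=NI(\xi)+O(1),$$
$$\int f(y+\xi)=N\left(\int_0^1f(x_*+\xi+\delta\zeta)\,dt+\Lambda f(-\ell+\xi)\right)+O(1).$$
We have $f(-\ell-\rho)<0\le f(-\ell+\rho)$. Taking $\Lambda$ and then $N$ large gives (11), and gives (10) with $A$ replaced by $1$.

Now replace $y(t)$ by $y(t/L)$. This preserves (11). The left side of (10), multiplied by $L^2$, becomes $\langle A(-s/L)\ddot y,f(y+\xi)\rangle$. Since $A$ is bounded on the imaginary axis and $A(0)=1$, we have $A(-s/L)\ddot y\to\ddot y$ in $L^2$. So (10) holds for large $L$, and Lemma 1 contradicts compatibility.

*Necessity in (b).* Let $A$ be an inverter that is not convex. We first find a continuous nondecreasing $f$ and a smooth periodic $y$ with
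$$\langle\ddot y,Af(y)\rangle>0. \tag{20}$$

If $d<0$, take $f(x)=x$ and $y=\cos\omega t$. The left side is $-\frac12\omega^2\operatorname{Re}A(\mathrm i\omega)$, which is positive for large $\omega$.

Otherwise, $a''<0$ on some interval $[\tau_0-\tau_1,\tau_0+\tau_1]$ with $0<\tau_1<\tau_0$. Take a nonzero smooth $\zeta\ge0$ with compact support in $(0,\tau_1)$, and set
$$y(t)=\delta\zeta(t)-\zeta(t-\tau_0),\qquad f(x)=\max(x,0)/\delta.$$
The two pulses have disjoint supports, so $f(y)=\zeta$. Integrating by parts,
$$\int_{\mathbb R}\ddot y\,(d\,\zeta+a*\zeta)=-\iint\zeta(t-\tau_0)\,a''(t-\tau)\,\zeta(\tau)\,d\tau\,dt+O(\delta).$$
This is positive for small $\delta>0$. Since $a$ decays exponentially, repeating $y$ with a sufficiently long period gives (20).

By uniform approximation on the range of $y$, we may assume that $f$ is smooth with $\inf f'>0$. Choose $\theta$ with $f(\theta)=\langle1,f(y)\rangle$. For small $\rho$, the function $f-f(\theta)$ and the waveform $y$ satisfy (10)–(11).

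It remains to insert the deadband. Define
$$f_1(x)=f\big(\theta+\sigma(x)/L\big)-f(\theta).$$
The policy $-f_1$ satisfies (H). As $L\to\infty$,
$$f_1\big(L(y-\theta+\xi)\big)\to f(y+\xi)-f(\theta)$$
uniformly in $t$ and $|\xi|\le\rho$. For large $L$, Lemma 1 therefore applies with waveform $L(y-\theta)$ and radius $L\rho$. The device is not compatible. ∎
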